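# Analog Stable Simulation of Turing Machines in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Analog recurrent neural networks can simulate finite automata in a way that survives small changes of the weights, whereas the classical simulations of Turing machines need exact weights. We prove that exact weights are unnecessary even for efficient computation. For any real analytic activation function with different finite limits (e.g. the standard sigmoid) and any Turing machine, there are a finite first-order network and a fixed tolerance such that every network within this tolerance simulates $n$ steps of the machine in $O(n^c)$ steps. The exponent $c$ is an absolute constant. All weights (including the zero ones), biases and initial states may be perturbed. The errors must be constant in time, the states are exact real numbers, and the network may ask for the current input bit repeatedly. In this model, the standard sigmoid networks that tolerate such errors accept in polynomial time exactly the languages in $P$.

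**Keywords:** simulation, analog neural network, Turing machine, weight errors, polynomial time

## 1 Introduction

Neither analog hardware nor learning delivers prescribed weights exactly. It is therefore important to know which computations a recurrent network can perform on a whole open set of weights. Šíma [17] showed that any discrete network can be simulated, step per step and for arbitrarily long, by an analog network of the same size. Any activation function with different finite limits can be used (see also [14]). The inequalities behind this simulation are strict, so small weight errors do no harm. However, the simulated devices are finite automata. If noise is added to the states at every step, then nothing more is possible [4, 12].

The results that go beyond finite automata use exact weights. With the saturated-linear function, rational weights suffice to simulate Turing machines efficiently [16], and real weights give the class $P/poly$ in polynomial time [15]. Weights can be truncated only to a precision that grows with the running time [15]. The simulation of Kilian and Siegelmann [10] for the standard sigmoid has, in addition, an exponential slowdown.

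Moore [13] conjectured that universal computation in finite dimension cannot be stable under perturbations of the system. Cotler and Rezchikov [5] proved a statement of this kind for structurally stable systems. The error-tolerant analytic simulations in [8] avoid the difficulty by using an unbounded state space, which a sigmoid network does not have. The tolerance of neural simulations to weight perturbations is listed as an open question in [2].

We will show that a fixed tolerance is compatible with universal computation *at a polynomial slowdown* (Theorem 2). This holds for every real analytic activation function with different finite limits, and every pair of neurons may acquire an unknown small connection. For the standard sigmoid, stable polynomial time is then exactly $P$ (Theorem 3).

The restrictions are as follows. The errors are fixed during a computation and the states carry no noise. The input is read from left to right on request, and the current bit may be requested again. The network is not symmetric. Its size and the exponent are very large, the tolerance is very small, and we do not estimate them.

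The network simulates a more accurate copy of itself, which simulates a still more accurate copy, and so on. Each level measures the errors of its own operations and cancels them. If each level gained only a constant factor in accuracy, then $n$ bits of memory would need $\Omega(n)$ levels and exponential time. In our construction a bounded number of levels, each with a bounded slowdown, *squares* the error, so $O(\log n)$ levels suffice. This requires all programs to have a length independent of the accuracy. The main obstacle is the reading of one digit from a densely packed register. The error of this operation is an unknown function of all the other digits, and boundedly many fixed samples cannot determine it. We measure it, together with its derivative, at the value that is actually being read.

Several ingredients are borrowed. Cancellation by sign reversal is the chopper technique of analog circuits, and recursive cancellation of systematic errors is used in quantum control [9]. Hierarchical self-simulation goes back to Gács [7], and its formulation by the recursion theorem follows [6]. Computing by commutators in occupied registers is an idea of Ben-Or and Cleve [3]. Stacks are encoded as in [16].

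## 2 Analog Machines

We first consider machines with a finite control and eight registers $x=(x_0,\dots,x_7)\in\mathbb C^8$. We write $t=x_0$, $y=x_2$, $z=x_3$, and use $y,z$ also as indices. The unit vectors are $e_i$ and $|\cdot|$ is the maximum norm. A hat, as in $\hat x$, denotes the part of a vector outside the $z$-coordinate.

For a small parameter $\lambda>0$, the *gates* are:

- the *affine gates*: the identity, the swap $W$ of $x_0$ and $x_1$, and, for distinct $i,j\ge1$,
$$T_i^{\pm1}: x_i\leftarrow x_i\pm1,\qquad S_i^{\pm1}: x_i\leftarrow2^{\pm1}x_i,\qquad N_i: x_i\leftarrow-x_i,\qquad x_i\leftarrow x_i\pm x_j;$$
- the gates $L^{\pm1}: y\leftarrow\lambda^{\pm1}y$ and $P^{\pm1}: y\leftarrow yz^{\pm1}$.

The affine gates generate all permutations of the registers, so every gate can be applied to any registers.

A *machine* is a finite directed graph whose vertices are *states* and whose edges are *instructions*. A state has either one outgoing instruction, labelled by a gate, or two, which are numbered $s=1,2$ and labelled by the identity. In the latter case the state is either a *comparison*, which takes the edge with $|z-s|<\rho$, or a *query*, which emits one of three signals and receives $s$ from outside. Here $1/5\le\rho\le1/4$.

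The domain of an instruction is $|x|<100$, restricted further by $|z-s|<\rho$ for a comparison, by $|z-1|<\rho$ for $P^{\pm1}$, and by $|y|<100\lambda$ for $L^{-1}$. Comparisons and $P^{\pm1}$ are called *guarded*.

An *$(\varepsilon,\lambda,\rho)$-realization* of the machine replaces each instruction with gate $g$ by a holomorphic map $f(x,v)$, real at real points, such that
$$|f(x,v)-(g(x),0)|\le\varepsilon\tag{1}$$
for $x$ in the domain and $|v|<1$. The auxiliary vector $v$ may have any finite dimension. Different instructions may have unrelated errors.

A digit $s\in\{1,2\}$ is pushed on a register with $|x_i|\le3$ by $x_i\leftarrow s+x_i/16$. It can then be read by a comparison and popped. Thus two registers can hold a Turing machine tape on top of their previous contents, and these contents are restored when the tape is erased.

Words are executed from left to right. The *ideal map* of a word is its effect when $\varepsilon=0$. For a map $F$ and vector fields $\xi,\xi'$, put
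$$F^*\xi=(DF)^{-1}\,\xi\circ F,\qquad[\xi,\xi']=D\xi'\,\xi-D\xi\,\xi'.$$
If $b$ is realized at $v=0$ as $\tilde b$, its *error* is $\xi_b=(Db)^{-1}(\tilde b-b)$. The error of a word is its first-order error
$$e(b_1\cdots b_n)=\sum_{i=1}^n(b_1\cdots b_{i-1})^*\xi_{b_i}.\tag{2}$$
Higher-order terms and $v$ are treated in Section 4. If $\xi_b=b^*\eta-\eta$ for all $b$, then (2) telescopes. Such errors amount to a change of coordinates.

Let $k$ be a large integer, to be fixed in Section 4. All words may depend on $k$, but not on $\lambda$ or on the realization. The letter $C$ denotes absolute constants, *independent of $k$*. The constants in $O(\cdot)$ may depend on $k$ and on the words, but not on $\lambda,\rho,\varepsilon$ or $\dim v$. A quantity is *small* if it is $O(\lambda^{-C}\varepsilon)$ and *negligible* if it is $O(\lambda^{k-C}\varepsilon)$.

**Lemma 1** *(i) If $q(t,\lambda)$ is a polynomial with dyadic coefficients that is divisible by $\lambda$, then $y\leftarrow y+q$ is the ideal map of a word on $x_0,\dots,x_5$. Its error is small for $x=O(\sqrt\lambda)$.*

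*(ii) Let $Z$ be a field with components in $\mathbb Q[\lambda^{\pm1},z^{-1},x]$ and let $l$ be given. For all large $a$ there is a word with ideal map*
$$G=\mathrm{id}+\lambda^a\bigl(Z+O(\lambda^l)\bigr)\quad\text{for }\hat x=O(\lambda),\ |z-1|<\rho-\lambda/2.$$
*This word and its inverse have small errors for $\hat x=O(\sqrt\lambda)$ and the same $z$.*

**Proof:** Conjugating $x_i\leftarrow x_i+x_j$ by $L$ gives $x_i\leftarrow x_i+\lambda x_j$. The commutator of $x_i\leftarrow x_i+\alpha x_j$ and $x_j\leftarrow x_j+\beta x_h$ adds $\pm\alpha\beta x_h$ to $x_i$. The commutator of the first map with $T_j$ adds $\pm\alpha$. Hence we can add $\lambda^ax_j$ or $\lambda^a$ to $x_i$ for every $a\ge1$.

In these words and all those below, $L^{\pm1}$ occurs only inside the first conjugation. So the derivatives of all initial segments, and their inverses, are $O(\lambda^{-1})$, whatever $a$ is. By (2), this gives the error bounds.

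For (i), expand $q$ in powers of $1+t$. Each term is obtained by conjugating $y\leftarrow y\pm\lambda^a$ with powers of $S_y$ and of $y\leftarrow y(1+t)$.

For (ii), let $\mathcal L$ consist of the fields $Y$, independent of $\lambda$, such that for every $l$ and all large $a$ some word equals $\mathrm{id}+\lambda^a(Y+O(\lambda^l))$. Products, inverses and commutators show that $\mathcal L$ is closed under sums, negatives and brackets. It is also closed under pull-back by $P^{\pm1}$, and it contains $e_i$ and $x_je_i$ for $j\ne i$. Consequently it contains $z^ne_i$ and $z^{-1}x_ie_i$ for $i\ne z$ and $n\in\mathbb Z$.

Every divergence-free polynomial field is a finite sum of fields $\ell(x)^nu$, where $\ell$ is linear and $\ell(u)=0$ [1]. The span of the polynomial fields in $\mathcal L$ is invariant under $\mathfrak{sl}_8$, hence under $SL_8$. So the rational span of $\mathcal L$ contains all rational divergence-free polynomial fields.

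Given a polynomial $f$ and $i,j\ne z$, choose $H$ divisible by $z^2$ with $\partial_jH=z^2f$. Then
$$[\,\partial_jH\,e_z-\partial_zH\,e_j,\ z^{-1}x_ie_i\,]$$
is a polynomial field with divergence $-f$. Thus the span contains all rational polynomial fields. Brackets with $z^{-n}e_i$ give first the fields over $\mathbb Q[z^{-1},x]$ with zero $z$-component, and then all of them.

It remains to divide by integers. Write such a field as $Y=\partial_1Y'$, where $NY'\in\mathcal L$. Replacing $N$ by a multiple, assume that $\nu=N/2^h$ is within $1/10$ of $1$. Using $\nu+x_4$ as the multiplier in $P$ shows that $(\nu+x_4)^{-n}e_1\in\mathcal L$. The field
$$E=\nu^{-1}\Bigl(1-\bigl(1-\tfrac{\nu}{\nu+x_4}\bigr)^{l+1}\Bigr)e_1=\nu^{-1}e_1+O(x_4^{l+1})$$
is a dyadic combination of these. Therefore $[2^{-h}E,NY']$ lies in $\mathcal L$ and equals $Y+O(\lambda^l)$ for $\hat x=O(\lambda)$. Finally, expand $Z$ in powers of $\lambda$ and concatenate the corresponding words. □

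## 3 One-Instruction Simulation

Our aim is to perform one instruction with a negligible error. An error can be cancelled only if the same instruction can be executed again for measurement. We therefore keep the program counter in a register, where it does not influence which errors occur.

We use the coordinates $X=x/\lambda$, and $t,y,z$ now denote coordinates of $X$. The value of $t$ is the *address*, and $\tau$ is the translation by $e_0$. There are three kinds of *commands*.

- *Common commands* are $\tau,\dots,\tau^4$ and the following maps, each followed by $\tau$: the affine gates, $X_i\leftarrow X_i\pm t$ for $i\ge1$, $J=-\mathrm{id}$, $L^{\pm1}$, and $A:X_4\leftarrow X_4+yz$.
- *Special commands* are $Q^{\pm1}:y\leftarrow y(z/\lambda^2)^{\pm1}$ followed by $\tau$, and the outcomes of a query or of a comparison of $z/\lambda^2$. The outcome $s$ acts as $\tau^s$.
- *Brackets* come in pairs. A pair is given by a field $Z$ over $\mathbb Q[\lambda^{\pm1},X]$, or over $\mathbb Q[\lambda^{\pm1},z^{-1},X]$, and by $\kappa=\lambda^a$ with $a\ge k$ large.

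For a pair of brackets, Lemma 1 gives a word $G=\mathrm{id}+\kappa(Z+O(\lambda^k))$ on bounded sets. To apply the lemma, conjugate by $x_z\leftarrow x_z+1$. If $z^{-1}$ occurs, conjugate by $x_z\leftarrow\lambda^{-3}x_z$ instead, in which case the pair is guarded like $Q$. Let $K$ multiply $\hat X$ by $\kappa$ and leave $z$ unchanged. The opening and closing brackets are
$$I=K\circ G,\qquad I'=\tau\circ G^{-1}\circ K^{-1}\circ\tau^{-1}.$$

All commands are words of instructions. For example, $A$ adds $x_yx_z/\lambda$ to $x_4$, and is obtained by conjugating $x_4\leftarrow x_4+x_y$ with $P$ and $L$.

A field is *regular* if it is holomorphic and small for $|X|<\lambda^{-1/3}$. For a guarded command, this is required only where $|z/\lambda^2-s|<\rho-\lambda$, with $s=1$ for $Q^{\pm1}$. For $L^{-1}$, it is required of $L^*\xi$.

A *table* is a finite list of integers $j$. Each $j$ has either one command, selected when $t=j+O(\lambda)$, or an exponent $n\ge1$ and finitely many commands, selected when $t=j+\lambda^n(m+O(\lambda))$ for the respective integers $m$. A query or comparison is selected as a whole.

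**Lemma 2** *For every table and every $l$ there is a part of a machine which, from a state called the hub, executes the selected command and returns to the hub. The path taken depends only on the command. All paths share their first and their last instruction, which are identities.*

*Up to terms $O(\lambda^l\varepsilon)$ in each command, the following hold. The error of a common or special command $b$ is a regular field $\xi_b$, the same at all addresses. For a word $r$ with ideal map $\tau$,*
$$e(I\,r\,I')=\beta+G^*\bigl(\kappa^{-1}\theta+\beta'+K^*e(r)\bigr),\tag{3}$$
*where $\beta,\beta',\theta$ are regular and independent of $r$, and $\theta$ depends only on $z$ and has zero $z$-component.*

*The table enters only through one word, which is computable from it. This word may be printed by a Turing machine instead of being stored in the control.*

**Proof:** Give each selectable command $b$ two stack codes $\gamma_b,\gamma_b'$, all coming from distinct strings of the same length. We first construct $p\in\mathbb Q[\lambda^{\pm1},t]$ which, wherever $b$ is selected, equals $\gamma_b$ and has zero derivative, up to any prescribed power of $\lambda$. Take
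$$p(t)=\sum_j\chi_j(t)\,p_j\bigl((t-j)/\lambda^{n_j}\bigr).\tag{4}$$
Here $p_j$ is a constant, or a Hermite polynomial that takes the required values at the integers $m$ and is flat there. The polynomial $\chi_j$ is $1$ at $j$ and $0$ at the other listed integers, and is flat to a much higher order. Moving the values slightly, to dyadic multiples of a common denominator, makes all coefficients dyadic.

The *lookup* is the word that multiplies $x_y$ by $\lambda^{a'}$, adds $\lambda^{a'}p$ by Lemma 1(i), and multiplies by $\lambda^{-a'}$, where $a'$ is large. It is a single subroutine, and we call it twice.

After the first call, $x_y$ is close to $\gamma_b$. The control reads this code, restores $x_y$, applies $x_y\leftarrow\gamma_b'-x_y$, and enters the subroutine again. The second call cancels $p$ exactly and leaves $\gamma_b'$ minus the original value of $x_y$. The control reads $\gamma_b'$, recovers the original value, and executes $b$.

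If the lookup is printed by a Turing machine, its tape is kept in $x_6,x_7$. The stack operations form a fixed sequence whose ideal maps cancel. They only add small errors between the gates.

The error of one call is a sum of terms $F^*\phi$. Here $\phi$ is small, and $F$ is $x_y\leftarrow\lambda^ix_y$ or $x_y\leftarrow\lambda^i(x_y+p)$. Each term equals
$$\lambda^{-i}\phi_y\big|_{x_y=0}\,e_y$$
plus a small remainder. The displayed field does not depend on $x_y$. The two calls use the same instructions with the same values of the other registers, and the direction $e_y$ is reversed between them. Hence the displayed fields cancel exactly.

In the remainders, and in the errors of reading the codes, replace $p$ by its constant value and $p'$ by zero. This changes the error by $O(\lambda^l\varepsilon)$, and the resulting formula defines a regular field. The word for a common or special command has a regular error too, since it involves only an absolute power of $\lambda^{-1}$.

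For brackets, the errors of the opening lookups, of the words $G^{\pm1}$ and of the final translation make up $\beta$. Every other error, apart from that of $r$, has the form $G^*K_i^*\phi$. Here $\phi$ is small and $K_i$ multiplies $\hat X$ by $\lambda^i$, $0\le i\le a$. Since $K_i^*\phi$ is $\lambda^{-i}\hat\phi(0,z)$ plus a regular field, (3) follows. □

Below, brackets are nested at most twice, so errors of commands are amplified by at most $O(\kappa^{-2}\lambda^{-C})$. We take $l$ so large that the terms $O(\lambda^l\varepsilon)$ remain negligible, and omit them.

Next we explain how programs are placed in a table. An integer of at most $h$ bits can be added to $X_i$, $i\ge1$, by exactly $3h$ commands: halve $h$ times, and then $h$ times double and add $0$ or $\pm1$. Adding a suitable integer to $X_1$ and applying $W$ sends $t$ to any desired address.

Two such jumps, followed by additions, give a *move*. This is a word whose ideal map is the translation from one given integer point to another. Its addresses lie in three intervals of logarithmic length. One begins at the source, one ends at the target, and the third can be placed freely. A displacement $u$ of the starting point displaces the addresses by $u_0$ or $u_1$. If each command is followed by $\tau^3$, the move occupies two residues modulo $4$, so two moves can be interleaved.

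Any finite graph can now be laid out. Reduce its in-degrees and out-degrees to at most $2$ by binary trees. Put the vertices at points $me_0$ or $m(e_0+e_1)$, called *stations*, where $m$ runs through an arithmetic progression with a large difference. Replace the edges by moves. A branching station is left by $\tau$ or $\tau^2$. A station can hold a fixed word that changes $t$ only through $\tau$. It can also hold $W$, which fixes $m(e_0+e_1)$.

We turn to the measurement of errors. Consider the common commands, one pair of brackets, and possibly either the pair $Q^{\pm1}$ or one outcome of a query or comparison. Write $B=I\tau I'$, whose ideal map is $\tau$.

Fix a bounded number $w$, with $|w-s|<\rho-2\lambda$ in the guarded cases, and put $z_*=\lambda^2w$. This will be the actual content of the register $z$. The special commands and $B$ are used only on the *slab* $z=z_*+\lambda^4\zeta$ with bounded $\zeta$. There we use $\zeta$ as a coordinate instead of $z$. By Cauchy's estimates, on bounded sets every regular field is a polynomial of degree at most $3k$ plus a negligible term.

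A *test* is a word of common commands, special commands and $B$, with ideal map $\tau$ and the following property. Started on the slab with $\hat X=O(\lambda)$, its letters are executed at addresses $j\pm X_0$ or $j\pm X_1$, with distinct integers $j\ne1$. Its *measurement* is
$$\mu_r(z)=\hat\phi_r(0,z),\qquad\text{where }\phi_r=e(r)-e(\tau).$$
Expanding (3) at a point near which $Z,DZ=O(\lambda^{-C})$ gives, up to a negligible term,
$$e(I\,r\,I')=\kappa^{-1}\theta_r+[Z,\theta_r]+\xi_B+\Bigl(\partial_{\hat X}\hat\phi_r(0,z)\,\hat X+\phi_{r,z}(0,z)\,e_z\Bigr).\tag{5}$$
Here $\theta_\tau=\theta+\widehat{e(\tau)}(0,z)$ and $\theta_r=\theta_\tau+\mu_r$. The field $\xi_B$ is regular and independent of $r$. Thus a weak map $G$ turns a strongly amplified measurement into a correction $[Z,\theta_r]$.

We will arrange that $Z=O(\lambda^k)$ within distance $O(\lambda)$ of the points where tests use $B$. There the error of $B$ is $\kappa^{-1}\theta_\tau+\xi_B$, up to a negligible term. Our tests use $B$ either twice or not at all. Between the two uses $\hat X$ is reversed and $z$ is preserved, so the terms $\kappa^{-1}\theta_\tau$ cancel. Hence $\phi_r$ is small, as (5) requires, and in tests we may treat $B$ as a command with error $\xi_B$.

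Write $F\approx0$ if, on bounded complex sets and up to a negligible term,
$$F=\sum_{r,i}Y_{r,i}(X,w)\,\mu_{r,i}(z_*).\tag{6}$$
The sum runs over finitely many tests. The $Y_{r,i}$ are polynomials with coefficients in $\lambda^{-C}\mathbb Q[\lambda]$, independent of the realization and of $Z$. They may involve $w^{-1}$ if $Q^{\pm1}$ is present. This relation is preserved by differentiation.

**Lemma 3** *There are a polynomial field $\eta$ and a number $\dot\lambda$, both small and linear in the errors of the common commands, with the following property. Subtract*
$$b^*\eta-\eta+\dot\lambda\,(Db)^{-1}\partial_\lambda b\tag{7}$$
*from every $\xi_b$, where $\partial_\lambda$ acts on the ideal map of $b$ in the coordinates $X$. Then $\xi_b\approx0$ for all common and special commands (for $L^{-1}$, after pull-back by $L$). Moreover, $\xi_B\approx\nu(z)$ for a field $\nu$ that depends only on $z$ and has zero $z$-component.*

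**Proof:** The subtraction does not change $\phi_r$, because the ideal map of a test will be $\tau$ for every $\lambda$.

We use the following comparison. Let $u,u'$ be two of the short words listed below that have the same ideal map for all $\lambda$. Then
$$e(u)-e(u')\approx0.\tag{8}$$

To prove (8), note that the difference is a polynomial of some degree $k'=k'(k)$ plus a negligible term. Complete both words to tests by the same prefix and suffix. The prefix is $\tau^2$ and a move to a point
$$p\in(M,M^2,0,\dots,0)+\{0,\dots,k'\}^8,$$
where $M$ is large. On the slab, take $p_z=0$ and add $j\lambda^4$ to $z$, $0\le j\le k'$, by the commutators of Lemma 1. The suffix undoes this shift and the gates used, with $W$ and $J$ undone last at fresh stations. It then moves to $-e_0$ and ends with $\tau^2$.

Each compared word contains $W$ at most once and $J$ at most once. Its addresses therefore form increasing runs near distinct members of $\{\pm M,\pm M^2\}$, and no address is repeated. The difference of the two measurements is the hat part of $e(u)-e(u')$ at a grid point, shifted by $z_*$ in the $z$-direction. Interpolation gives (8) for this part.

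Now insert $X_4\leftarrow X_4+z$ after the first command of both tests, and its inverse before the last. The component with index $4$ then measures the difference of the components with indices $4$ and $z$. This proves (8) for the $z$-component.

We will also use that a polynomial which is invariant under a unit shift does not depend on that variable. By Newton's difference formula, this remains true with $\approx$ in place of equality.

*Translations.* Solving difference equations for the Taylor polynomials, choose $\eta$ so that $\xi_\tau$ becomes negligible. Successively for $i=1,\dots,7$, add a polynomial independent of $X_0,\dots,X_{i-1}$, so that $\xi_{T_i}$ becomes negligible on $X_0=\dots=X_{i-1}=0$. Finally, add a constant so that $\xi_J(0)=0$.

Compare $\tau T_i$ with $T_i\tau$, and $T_jT_i$ with $T_iT_j$ for $j<i$. By induction, $\xi_{T_i}\approx0$. Comparing $T_iT_i^{-1}$ and the commands $\tau^j$ with repeated $\tau$ handles the remaining translations. From now on we may pad words with translations. So (8) also applies to words whose ideal maps differ by a final integer translation.

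*Linear gates.* For a linear gate $g$, compare $g$ with $\tau g$ and with $T_jg$. This shows that $\xi_g\approx\xi_g(0)$, and in particular $\xi_J\approx0$. Comparing $Jg$ with $gJ$ gives $-\xi_g\approx\xi_g$, so $\xi_g\approx0$.

*The gate $A$.* Moving a translation past $A$ produces an affine map. Hence $\xi_A$ is again constant up to $\approx$. The relation $S_yA=AAS_y$, evaluated at $X=0$, gives $S_y^{-1}\xi_A\approx2\xi_A$. So $\xi_A\approx0$.

*Copying a coordinate.* Suppose that a gate $g$ neither reads nor changes $X_j$, where $j\ge4$ and $j\ne i$. Suppose also that $h:X_j\leftarrow X_j+g_i(X)$ is a word with error $\approx0$. Since $g$ commutes with $\tau$ and $T_j$, its error does not depend on $t$ or $X_j$, up to $\approx$. The word $hg$ has the same ideal map as $g$ followed by $X_j\leftarrow X_j+X_i$. Therefore
$$0\approx h^*\xi_g-\xi_g\approx-(Dg_i\,\xi_g)\,e_j.\tag{9}$$
For a query or a comparison this applies to every $i$, so $\xi_g\approx0$.

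*The gates $L^{\pm1}$.* By (9), all components of $\xi_L$ except the $y$-component are $\approx0$. Since $L$ commutes with the translations in the other directions and with $S_y$, we get $\xi_L\approx\alpha ye_y$, where $\alpha$ is the corresponding Taylor coefficient. The choice $\dot\lambda=\lambda\alpha$ removes this term. Comparing $LL^{-1}$ with $\tau\tau$ gives $L^*\xi_{L^{-1}}\approx0$.

*The gates $Q^{\pm1}$.* On the slab, $X_j\leftarrow X_j+yz/\lambda^2$ is a conjugate of $A$ by a permutation and a power of $L$, so its error is $\approx0$. Thus (9) applies to $Q$ for every $i$, and $\xi_Q\approx0$. The relation $QQ^{-1}=\mathrm{id}$ handles $Q^{-1}$.

*The word $B$.* Take the word consisting of $B$, $J$, $N_z$, a translation that preserves $z$, and $B$ again. Compare it with the same word with $\tau$ in place of $B$. If $\pi$ denotes the reversal of $\hat X$, we obtain
$$\xi_B(X)+\pi\,\xi_B(\pi X+u)\approx0,$$
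where $u$ can be varied by each $e_i$, $i\ne z$. Hence $\xi_B$ depends only on $z$ and has zero $z$-component, up to $\approx$.

The number of deduction steps does not depend on $k$, and each loses only an absolute power of $\lambda$. The grids and the lengths of the moves affect only the constants in $O(\cdot)$. □

We now use the measurements to cancel the errors. Let $p_*$ be a station and write $X=p_*+\lambda u$. A *task* is one of the following finitely many operations on $u$:

- one of the commands $\tau^j,T_1^{\pm1},S_1^{\pm1},W$, which suffice for moves in the plane of $e_0,e_1$;
- an instruction of Section 2, or $L^{\pm2}$, acting on $u/\lambda$ and followed by the translation of $u$ by $e_0$ (by $se_0$ for an outcome $s$).

In the *data region*, $u_0,u_1$ and $u_2/\lambda,\dots,u_7/\lambda$ are bounded. For a guarded task we also require $|w-s|<\rho-2\lambda$, where $w=u_z/\lambda$.

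**Lemma 4** *There are a station $p_*$ and finitely many commands with the following property. For any assignment of tasks to finitely many integers $m$, there is a table which, started in the data region with $u_0=m+O(\lambda)$, performs the assigned task and returns to $p_*$. The word $F$ of commands used depends only on the task, and on the data region*
$$e(F)=F^*\eta-\eta+\dot\lambda\,(DF)^{-1}\partial_\lambda F+\text{a negligible term}.\tag{10}$$
*It contains queries only if the task is a query. In that case it contains at least one, and all have the signal and outcome of the task.*

**Proof:** A binary tree of stations leads from $p_*$ to a branch for each task. The table selects the branch from $u_0$, using the exponent $n=1$. A query or comparison is executed first, and each of its outcomes has its own branch.

Every branch has its own pair of brackets, its own value of $M$, and the finite set of tests from Lemma 3, to which we add $\tau$. For each test $r$ and each of the $2^7$ sign changes $\pi$ of $\hat u$, the branch applies $\pi$, executes $IrI'$, and undoes $\pi$. It then applies the gates of the task and returns to $p_*$. Translations by $\lambda$ and $\lambda^2$ are obtained by commutators as in Lemma 1. Gates on $t$ are obtained by conjugation with $W$.

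Each $IrI'$ has its own station $m(e_0+e_1)$. Inside the brackets the addresses are $j+\kappa(\pm m+O(\lambda))$, so they identify the test and the position in it. Inside a nested $B$, the address of that $B$ plays the role of $m$. We put all stations above the absolute values of all addresses used by tests. These prescriptions are then consistent and form a table. The words do not depend on the fields $Z$, and their ideal maps perform the tasks exactly.

Fix a branch. Let $X$ now denote the position relative to $p_*$ at the start of the word. Pulled back to these coordinates, the field $\theta_r$ at the station of $(r,\pi)$ becomes $\pi\theta_r$. We prescribe that $Z$ there, pulled back in the same way, is
$$2^{-7}\sum_{i\ne z}\pi_iZ_r^i,\qquad\text{where }Z_\tau^i=-\sum_{r\ne\tau}Z_r^i.$$

Sum (5) over $\pi$ and $r$. The terms $\kappa^{-1}\theta_r$ cancel exactly, and so does the part $\nu$ of $\xi_B$. After subtracting the first three terms on the right of (10), the error of $F$ is
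$$E+\sum_{r\ne\tau}\sum_{i\ne z}\Bigl((Z_r^i)_z\,\partial_z\mu_{r,i}\;e_i-\mu_{r,i}\,\partial_iZ_r^i\Bigr),\tag{11}$$
up to a negligible term. Here $E$ collects the errors of the commands outside the brackets and the last two terms of (5).

By Lemma 3 and (2), every $\phi_r\approx0$. Hence $E\approx0$ and $\partial_z\mu_{r,i}\approx0$. No new tests are needed for these relations, and their coefficients do not depend on $Z$. At each point of the data region we use (6) with $z_*$ equal to the $z$-coordinate of that point. Thus
$$E=\sum Y_{r,i}\,\mu_{r,i}$$
up to a negligible term. The $Y_{r,i}$ are polynomials in the bounded coordinates of the data region (and in $w^{-1}$ for $Q^{\pm1}$), with coefficients in $\lambda^{-C}\mathbb Q[\lambda]$.

First choose the $z$-components of the $Z_r^i$ by integrating $\partial_i(Z_r^i)_z=(Y_{r,i})_z$. This cancels the $z$-component of (11). It also fixes the first term in the sum, which is $\approx0$ and has zero $z$-component. Add this term to $E$, and choose the other components of the $Z_r^i$ by integration in the same way. Now all of (11) is negligible, and the prescribed fields and their derivatives are $O(\lambda^{-C})$ on the data region.

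Combine the prescriptions into one field $Z$ by flat polynomials $\chi_j(t)$, as in (4). Require these polynomials to vanish to a high order at the addresses where tests use $B$. Finally, choose one $\kappa=\lambda^a$, small enough for Lemma 1 in all branches. □

## 4 One-Level Simulation

We now build a machine $U$ that simulates itself. It consists of a *main program*, specified in Section 5, and two copies $h=1,2$ of the machine part from Lemma 2. The main program starts in a state $q_0$. It ends with a word for
$$x\leftarrow\lambda(p_*+\lambda^2x)\tag{12}$$
and enters the hub of one of the copies. Every query state of $U$ is entered only from a private predecessor with the identity gate.

Lay out the graph of $U$ by moves in the coordinates $u$, placing each state $q$ at a station $a_q$, with $a_{q_0}=0$. This assigns tasks to integers. In copy $h$ we use the tasks $L^{\pm h}$ for the instructions $L^{\pm1}$. Lemma 4 turns each assignment into a table.

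The tables depend on $U$, so the definition is circular. It is resolved by Kleene's recursion theorem. Let the two lookups be printed by a Turing machine. From the code of any such machine we can compute the graph $U$, its layout, the tables, and the lookups that ought to be printed. Hence there is a Turing machine that prints the lookups computed from its own code. Its running time and space do not depend on $\lambda$, so they affect only the constants in $O(\cdot)$.

**Theorem 1** *For a suitable $k$, there are integers $\ell,\Delta$ such that the following holds for all sufficiently small $\lambda$. Let $f$ be an $(\varepsilon,\lambda,\rho)$-realization of $U$, with $\varepsilon\le\lambda^\Delta$ and $\rho-2\lambda\ge1/5$, and let $h\in\{1,2\}$. Then there are a real $\tilde\lambda$ with $|\tilde\lambda-\lambda|\le\lambda^2$, maps $\Psi_q$, and a*
$$(\lambda^2\varepsilon,\ \tilde\lambda^h,\ \rho-2\lambda)\text{-realization }f'\text{ of }U$$
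*with these properties.*

*(i) Each instruction of $f'$ from $q$ to $q'$ is performed by at most $\ell$ instructions of $f$. They lead from the hub $h$ with contents $\Psi_q(x,v)$ to the same hub with contents $\Psi_{q'}(f'(x,v))$.*

*(ii) They contain queries only if the simulated instruction is a query. In that case they repeat this query one or more times.*

*(iii) The realization of (12) takes $(x,v)$ with $|x|\le4$ to $\Psi_{q_0}(x',v')$, where $|x'-x|\le\lambda^3$ and $|v'|<1$.*

**Proof:** An instruction from $q$ to $q'$ corresponds to a fixed word of tasks, and hence to a fixed path in $U$. Let $\ell$ bound the lengths of these paths. Along such a word, $u$ stays in the data region, and the derivatives of the initial segments and their inverses are $O(\lambda^{-C})$. By (2), formula (10) therefore holds for the whole word.

The vector $v$ is zero after the first ideal instruction. So it contributes only two first-order terms. The first is the difference $\psi_1(x,v)$ between the $x$-parts of the common first instruction at $(x,v)$ and at $(x,0)$. The second is the $v$-part $\psi_2(x)$ of the common last instruction at $(x,0)$. Put $\tilde\lambda=\lambda+\dot\lambda$ and
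$$H(x,v)=\bigl(x+\lambda\eta(x/\lambda)-\psi_1(x,v),\ v+\psi_2(x)\bigr),$$
$$\Psi_q(x,v)=H\bigl(\lambda(p_*+\tilde\lambda a_q+\tilde\lambda^2x),\ v/2\bigr).$$
Define $f'$ as $\Psi_q$, followed by the realized path, followed by $\Psi_{q'}^{-1}$.

The map $H$ removes both terms involving $v$ and the term $F^*\eta-\eta$ in (10). The term with $\dot\lambda$ replaces $\lambda$ by $\tilde\lambda$ in the ideal map, and this is accounted for in $\Psi_q$. Consequently, the first-order difference between $f'$ and the ideal instruction with parameter $\tilde\lambda^h$ is negligible.

To bound the higher-order terms, multiply all deviations in (1) by a complex number $\omega$. Then $\eta,\dot\lambda,\psi_1,\psi_2$ are multiplied by $\omega$ too. The ideal paths stay at distance at least $\lambda^C$ from the boundaries of the domains, and the ideal gates have derivatives $O(\lambda^{-1})$. (For an instruction $L^{-1}$ we work on the slightly larger domain $|y|<200\lambda^h$.)

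Hence there is $D$, depending on $\ell$ but not on $\lambda$, such that for $|\omega|\varepsilon\le\lambda^D$ the realized paths stay in the domains. In particular, all comparisons have the intended outcomes. For these $\omega$, the difference between $f'$ and the ideal instruction is holomorphic in $\omega$ and bounded by $1$. It vanishes at $\omega=0$. By Cauchy's estimate, at $\omega=1$ it is at most
$$O(\lambda^{k-C}\varepsilon)+2(\lambda^{-D}\varepsilon)^2.\tag{13}$$

The constant $C$ does not depend on $k$, so we fix $k\ge C+3$. This determines $U$, $\ell$ and $D$. For $\Delta\ge2D+3$ and sufficiently small $\lambda$, the bound (13) is at most $\lambda^2\varepsilon$. This proves (i), and (ii) follows from Lemma 4.

Finally, $\dot\lambda$, $H-\mathrm{id}$ and the error of (12) are small. Increasing $\Delta$ if necessary gives (iii) and the bound on $\tilde\lambda$. □

## 5 Neural Network Simulation

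An *analog network* with activation function $\sigma$ updates its state by
$$\mathbf y^+=\sigma(\mathbf W\mathbf y+\mathbf w\iota+\mathbf b),\tag{14}$$
where $\iota\in\{0,1\}$ is the state of an input neuron and $\sigma$ acts coordinatewise. We assume that $\sigma$ has different finite limits $\sigma(\pm\infty)$, and fix $0<\delta<|\sigma(+\infty)-\sigma(-\infty)|/4$.

There are three output neurons. As in [17], such a neuron is *on* if it is within $\delta$ of $\sigma(+\infty)$ and *off* if it is within $\delta$ of $\sigma(-\infty)$. At each time, either all three must be off, and then $\iota=0$, or exactly one must be on and the others off. In the latter case the network emits the corresponding signal, and the environment answers by setting $\iota$. If the signal equals the previous signal, the answer is the same as before.

An *interactive Turing machine* likewise emits signals from $\{1,2,3\}$, each different from the preceding one, and receives a bit after each. A network *simulates* it if, for every sequence of answers, it emits the same signals once repetitions are deleted. For language acceptance, the signals $1$ and $2$ alternately fetch the successive bits of a self-delimiting code of the input word, and the signal $3$ means acceptance.

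**Theorem 2** *There is an absolute constant $c$ with the following property. For every real analytic activation function $\sigma$ with different finite limits, every $\delta$ as above and every interactive Turing machine, there are a network (14), an initial state and a tolerance $\varepsilon_*>0$ such that every network of the same size, whose weights, biases and initial state differ from these by less than $\varepsilon_*$, simulates the machine. A signal that the machine emits at step $n$ appears by time $O(n^c)$.*

**Proof:** *The main program.* It works with a tape that holds $\Delta$, a round number $j$, a step counter, and a configuration of a fixed universal interactive machine with polynomial overhead. The given machine is described on the initial tape.

In round $j$, the program continues the universal machine up to step $2^{\lfloor j/\Delta\rfloor}$. It then increments $j$ and cleans the registers as follows. It gathers the tape in $x_6$ and multiplies all other registers by $\lambda^3$. It moves the tape to $x_7$, multiplies $x_6$ by $\lambda^3$, and moves the tape back. Finally, it performs (12) and enters the hub $2$ if the new $j$ is divisible by $\Delta$, and the hub $1$ otherwise.

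Round $j$ uses space $O(2^{j/\Delta})$ and time polynomial in this bound. Since $\Delta$ is read from the tape, the program does not depend on it. Thus $U$, $\ell$ and $\Delta$ are absolute.

*The levels.* Let $f_0$ be a $(\lambda_0^\Delta,\lambda_0,1/4)$-realization of $U$, where $\lambda_0$ is sufficiently small. Apply Theorem 1 repeatedly, with $h=2$ at every $\Delta$-th application and $h=1$ otherwise. This gives $(\varepsilon_j,\lambda_j,\rho_j)$-realizations $f_j$.

In each block of $\Delta$ levels, $\varepsilon_j$ is multiplied by about $\lambda_j^{2\Delta}$, while $\lambda_j$ is about squared. By induction,
$$\varepsilon_j\le\lambda_j^\Delta,\qquad\lambda_j\le(2\lambda_0)^{2^{\lfloor j/\Delta\rfloor}},\qquad\rho_j\ge1/5.\tag{15}$$
So the theorem applies at every level.

We claim that $f_j$ starts round $j$ within $\lambda_j$ of the exact register contents, provided this holds for $j=0$. By (15) and the choice of $\lambda_0$, the round has at most $\lambda_j^{-1/4}$ steps. The ideal map of each of its segments is affine, with Lipschitz constant at most $\lambda_j^{-1/4}$. Hence the deviation stays below $2\lambda_j^{3/4}$, and all comparisons are correct.

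The stack operations have diagonal linear parts, and cleaning multiplies every register by $\lambda_j^3$. So the deviation before (12) is at most
$$\lambda_j^{7/2}+\lambda_j^{-1/2}\varepsilon_j\le\lambda_j^3.$$
By Theorem 1(iii), the next round starts within $2\lambda_j^3\le\lambda_{j+1}$ of the exact contents. This proves the claim.

One instruction of $f_j$ takes at most $\ell^j$ instructions of $f_0$, and its queries are merely repeated. Step $n$ of the universal machine is reached in a round $j\le\Delta\lceil\log_2n\rceil$. The total time is therefore polynomial in $n$, with an absolute exponent.

*The network.* Put $\varepsilon=\lambda_0^\Delta$. Choose reals $\alpha_\pm$ such that $\sigma(\alpha_\pm)$ is within $\delta/2$ of $\sigma(\pm\infty)$. Encode each state $q$ of $U$ by a vector $d_q\in\mathbb R^4$. Its coordinate $0$ is the number of $q$. Its coordinate $i\in\{1,2,3\}$ is $\alpha_+$ if $q$ is the predecessor of a query with signal $i$, and $\alpha_-$ otherwise. Choose $0<\nu<1/4$ such that $\sigma$ extends holomorphically to the discs of radius $2\nu$ about $\alpha_\pm$ and varies there by less than $\delta/2$.

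For each instruction from $q$ to $q'$ with gate $g$, consider the map
$$(x,d,\iota)\mapsto(g(x),d_{q'}).$$
Here $x$ lies in the domain of the instruction, $|d-d_q|\le\nu$, and $\iota$ encodes the answer for a query and is $0$ otherwise. Add one further value of $d$, which is mapped to the initial contents and $d_{q_0}$.

These pieces are separated by disjoint closed discs in the variables $d_0$ and $z$, and by the value of $\iota$. Runge's theorem in one variable provides polynomial approximations of their indicators and of $1/z$. So one real polynomial map approximates all the pieces within $\varepsilon\nu/4$.

This polynomial is in turn approximated within $\varepsilon\nu/4$, on the same complex sets, by
$$\mathbf A\,\sigma\bigl(\mathbf B(x,d)+\mathbf w\iota+\mathbf b\bigr)$$
with real coefficients. Indeed, $\sigma$ is not a polynomial, so it has a point $\alpha$ where all derivatives are nonzero. Each power of a linear form $\varphi$ is then a locally uniform limit of multiples of difference quotients of $\sigma(\alpha+h\varphi)$ in $h$. This is the argument of [11].

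Append the three output neurons, with arguments $d_1,d_2,d_3$ and zero columns in $\mathbf A$, and set $\mathbf W=\mathbf B\mathbf A$. The initial state is the one produced by the additional value of $d$, with the output neurons off.

Now perturb the parameters to $\mathbf W+\mathbf E$, $\mathbf w'$, $\mathbf b'$. Define
$$(x,d)=\mathbf A\mathbf y,\qquad v=(v^1,v^2)=\bigl((d-d_q)/\nu,\ \gamma\mathbf y\bigr),$$
where $\gamma>0$ is a small constant. In these variables,
$$\mathbf y^+=\sigma\bigl(\mathbf B(x,d_q+\nu v^1)+\gamma^{-1}\mathbf Ev^2+\mathbf w'\iota+\mathbf b'\bigr).$$
Regard $x$ and $v$ as independent complex variables. First choose $\gamma$ so that $\gamma|\mathbf y^+|<\varepsilon/2$ on all the domains for the unperturbed parameters. Then choose $\varepsilon_*$ sufficiently small.

Every network within the tolerance is now an $(\varepsilon,\lambda_0,1/4)$-realization of $U$, started within $\lambda_0$ of the exact contents. Its output neuron $i$ is on precisely when the control is in a query state with signal $i$, and is off otherwise. □

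By applying Theorem 2 to a universal machine, we obtain one open set of networks, each of which runs every program with a polynomial slowdown. We conclude by determining the power of stable networks. Say that a language is *stably accepted in polynomial time* if, for some polynomial, all networks in a nonempty open set of weights, biases and initial states obey the protocol, accept its words within this time bound, and accept no other words.

**Theorem 3** *A language is stably accepted in polynomial time by standard sigmoid networks, under the above protocol, if and only if it belongs to $P$.*

**Proof:** Theorem 2 gives one implication. Conversely, the open set contains a network with rational parameters and a rational initial state. Its update (14) is Lipschitz, and the standard sigmoid can be evaluated in time polynomial in the number of bits. Hence $n$ steps can be followed with $O(n)$ bits of precision, which suffices to distinguish on from off. □
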